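# The Price of Monotone Allocation in Networked Combinatorial Procurement

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester buys $m$ heterogeneous tasks from suppliers who learn of the auction through a social network. Guo, Hao and Li base the design of such auctions on diffusion monotonicity: inviting fewer friends never makes a supplier less likely to win. This paper asks how much social cost that principle gives up.

On networks of depth two, the best approximation ratio of a diffusion-monotone allocation is $\Theta(\sqrt m)$. It rises to $\Theta(m)$ if the allocation ignores who invited whom. For depth $d$, we give a deterministic polynomial-time mechanism that is monotone, individually rational and incentive compatible, with ratio $O(d\sqrt{m\log m})$. Given a fixed bound on the depth, it can also be made weakly budget balanced, with ratio $O(\sqrt m\log^{3/2}m)$. Without monotonicity or budget balance, ratio $1+\ln m$ is attained in polynomial time with incentive compatibility in expectation. As a by-product, we improve the $O(\sqrt{m\log m})$ bound for universal set cover to the asymptotically optimal $4\sqrt m$, which answers a question of Ezra et al.

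## 1 Introduction

A procurement auction is only as good as the suppliers who hear about it. When the announcement travels through a social network, a supplier who forwards it may be recruiting the rival who defeats her. Diffusion auctions, introduced by Li et al. [2], use the allocation and the payments to make both forwarding and honest bidding worthwhile.

Monotone allocation has become a main tool for building these auctions. Li, Hao and Zhao [3] showed how to price a single-item allocation that favours better bids and fewer invitations. Guo, Hao and Li [1] brought this principle to combinatorial procurement and described it as necessary for incentive compatibility. Their mechanism RAN-HT divides the market by distance from the requester and buys from the nearest suppliers first. Guo et al. [4] later developed the principle for forward auctions, under the name invitation-depressed monotonicity. Approximate efficiency has been studied for forward auctions [5, 6], and procured value under a budget in [7]. We know of no published bound on the social cost of monotone procurement of heterogeneous goods.

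Heterogeneous goods raise a particular difficulty. An invited friend may supply exactly the tasks that her inviter lacks, so an invitation can make the inviter more useful. A monotone allocation cannot respond to this. It must hire the inviter beforehand or do without her. We therefore ask: *how close to the minimum social cost can a monotone allocation come?*

The table lists our results for $m$ tasks and depth $d$. IR, IC and WBB stand for individual rationality, incentive compatibility and weak budget balance. Both lower bounds hold at depth two, for randomized allocations, whatever the payments and running time.

| Requirements | Ratio | Result |
|---|---|---|
| Diffusion-monotone, depth at most 2 | $\Theta(\sqrt m)$ | Theorems 1, 7 |
| Diffusion-monotone, ignores the edges | $\Theta(m)$ | Theorem 2 |
| Monotone, IR, IC, deterministic polynomial time | $O(d\sqrt{m\log m})$ | Corollary 1 |
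| The same and WBB, fixed depth bound | $O(\sqrt m\log^{3/2}m)$ | Corollary 1 |
| IR, IC in expectation, polynomial time | at most $1+\ln m$ | Theorem 8 |

The closest problem outside auction theory is universal set cover. Jia et al. [8] proved an upper bound of $O(\sqrt{m\log m})$ and a lower bound of $\Omega(\sqrt m)$ for it. Ezra et al. [9] showed that the algorithm of [8] does lose the logarithmic factor. Their main open problem asks whether this bound can be improved for approximating subadditive functions by disjoint ones. Theorem 6 removes the factor.

Several ingredients are borrowed. The instance in Theorem 1 adapts the usual lower-bound instance for weighted universal set cover. Buying large sets greedily and the remaining elements one at a time is familiar from streaming set cover [10]. Section 4 starts from the market division of [1] and uses the payment formula of [3, 4]. Section 6 builds on the linear programming approach of [11, 12, 13].

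Section 2 sets up the model and Section 3 proves the lower bounds. Section 4 presents the monotone mechanism, Section 5 the tight bounds, and Section 6 the non-monotone mechanism.

## 2 Networked Reverse Auction Model

We use the heterogeneous model of [1]. A requester $p$ has a set $T$ of $m\ge2$ tasks. She can perform task $e$ herself at reserve cost $\bar v_e>0$. Supplier $i$ has type $t_i=(a_i,c_i,r_i)$, where the nonempty bundle $a_i\subseteq T$ is public, and the cost $c_i>0$ and the set $r_i$ of friends are private. She may bid any positive cost and invite any subset of $r_i$. Suppliers have fixed, distinct indices.

A mechanism $(\boldsymbol\pi,\boldsymbol x)$ sees only the suppliers reachable from $p$ through invitations. It hires $i$ with probability $\pi_i$ and pays her $x_i$. Her utility is her payment, less her cost if she is hired. The *sub-market* $\mathcal G_k$ consists of the suppliers at distance $k$ from $p$. The *depth* is the number of nonempty sub-markets.

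For a vector $z$, write $z(X)$ for its sum over $X$. Let $a(S)=\bigcup_{i\in S}a_i$. The *social cost* of hiring $S$ is
$$c(S)+\bar v(T\setminus a(S)),$$
and $\mathrm{OPT}$ is its minimum.

**Definition 1.** An allocation has *ratio* $\alpha$ on a class of networks if its expected social cost is at most $\alpha\cdot\mathrm{OPT}$ on every instance in the class.

**Definition 2.** A mechanism is *IR* if truthful suppliers have nonnegative utility. It is *IC* if bidding $c_i$ and inviting all of $r_i$ maximizes $i$'s utility, whatever the others report. It is *IC in expectation* if this holds for expected utility.

**Definition 3.** A mechanism is *WBB* if $\sum_i x_i\le\bar v(a(S))$ whenever it hires $S$.

This implies the condition $\sum_i x_i\le \bar v(T)$ used in [1].

**Definition 4.** An allocation is *value-monotone* if lowering $i$'s bid never lowers $\pi_i$. It is *diffusion-monotone* if shrinking $i$'s invitation set never lowers $\pi_i$. It is *monotone* if it is both.

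**Definition 5.** An allocation *ignores the edges* if it depends only on the requester's tasks and reserve costs, and on the indices, bundles and bids of the reachable suppliers.

## 3 The Limits of Monotone Allocation

RAN-HT has no finite ratio. If a neighbour of $p$ offers all tasks at cost $1<\bar v(T)$, it hires her even when her friend offers them at cost $\varepsilon$. This section identifies the loss that no monotone allocation can avoid.

### 3.1 The Dilemma of Complementary Suppliers

**Theorem 1.** *On trees of depth at most two, every diffusion-monotone allocation has ratio at least $(\sqrt m+1)/2$. Every deterministic one has ratio at least $\sqrt m$.*

*Proof.* Let the ratio be $\alpha$, and let all reserve costs be $\sqrt m$. The requester invites one supplier with bundle $T$ and cost $\sqrt m$. For each task $e$, she also invites a supplier $s_e$ with bundle $\{e\}$ and cost $1$.

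Choose the $s_e$ with the smallest hiring probability $q$. When $s_e$ is not hired, covering $e$ costs $\sqrt m$. The expected social cost is thus at least $mq+(1-q)\sqrt m$, while $\mathrm{OPT}\le\sqrt m$. Hence
$$\alpha\ge q\sqrt m+1-q .$$

Now let $s_e$ invite a supplier with bundle $T\setminus\{e\}$ and cost $\varepsilon$. Then $\mathrm{OPT}\le1+\varepsilon$, but $s_e$ is still hired with probability at most $q$. Letting $\varepsilon\to0$ gives
$$\alpha\ge q+(1-q)\sqrt m .$$
Adding the two inequalities proves the first claim. For a deterministic allocation $q\in\{0,1\}$, which proves the second. ∎

The networked VCG mechanism is IC and has ratio $1$. It is therefore not diffusion-monotone, so monotonicity is not necessary for IC with heterogeneous goods.

### 3.2 Why Ignoring the Edges Fails

One might try to reach $\sqrt m$ by running a suitable set cover algorithm on whoever joins the market. This cannot work.

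**Theorem 2.** *Every diffusion-monotone allocation that ignores the edges has ratio at least $m/4$, even on trees of depth at most two. Some monotone allocation that ignores the edges has ratio $m$ on all networks.*

*Proof.* For the upper bound, give each task to its cheapest provider, counting the requester and breaking ties in a fixed order. This is monotone, and each of the $m$ choices costs at most $\mathrm{OPT}$.

For the lower bound we may assume $m\ge5$. Let $k=\lceil m/2\rceil$, and take a set $T'$ of $2k-1$ tasks, each with reserve cost $R$. If one task is left over, give it reserve cost $\varepsilon$. For each $k$-subset $A\subseteq T'$, define two suppliers:

- $s_A$ has bundle $A$ and cost $1$;
- $f_A$ has bundle $T'\setminus A$ and cost $\varepsilon$.

Write $A\sim B$ when $|A\cap B|=1$. This defines the odd graph. Each $A$ has $k$ neighbours, namely $(T'\setminus A)\cup\{e\}$ for $e\in A$.

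Consider the market $M_A=\{s_A,f_A\}\cup\{s_B:B\sim A\}$, and let $q(A,B)$ be the probability that $s_B$ is hired in it. Suppose the ratio is $\alpha$, and put $\alpha'=(1+2\varepsilon)\alpha$. Hiring $s_A$ and $f_A$ gives social cost at most $1+2\varepsilon$, so $\sum_{B\sim A}q(A,B)\le\alpha'$. Averaging over the edges of the odd graph yields a pair $A\sim B$ with
$$q(A,B)+q(B,A)\le 2\alpha'/k .$$

The market $M_A\cup M_B$ arises when $p$ invites $M_A$ and $s_B$ invites the rest. So $s_B$ is hired in it with probability at most $q(A,B)$. The same market arises when $p$ invites $M_B$ and $s_A$ invites the rest. Since the edges are ignored, $s_A$ is hired in it with probability at most $q(B,A)$.

In this market only $s_A$ and $s_B$ offer the task in $A\cap B$. The requester therefore performs it with probability at least $1-2\alpha'/k$. As $\mathrm{OPT}\le1+2\varepsilon$, we get $R(1-2\alpha'/k)\le\alpha'$. This holds for every $R$, so $\alpha'\ge k/2\ge m/4$. Now let $\varepsilon\to0$. ∎

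## 4 A Monotone Networked Procurement Auction

Fix a *horizon* $D\in\{1,2,\dots,\infty\}$. The *market* consists of the suppliers within distance $D$ of $p$. No other supplier is hired or paid. In this section $\mathrm{OPT}$ and the depth $d\ge1$ refer to the market. If the network has depth at most $D$, nobody is excluded.

### 4.1 Market Sweeps

We want to compare each supplier with as many rivals as possible, without letting her invitations disturb the comparison. In a tree, two opposite depth-first orders would do this. For general networks we use two orders per sub-market.

**Definition 6.** For each integer $1\le k\le D$, the *forward sweep* of $\mathcal G_k$ orders the market as follows.

1. List $\mathcal G_1,\dots,\mathcal G_{k-1}$, each by increasing index.
2. Go through $\mathcal G_k$ by increasing index, and append a *block* for each member $i$. The block begins with $i$. It continues with the unlisted suppliers that $i$ reaches in at most $D-k$ steps, along paths whose other vertices lie outside $\mathcal G_1\cup\dots\cup\mathcal G_k$. These are sorted by the length of the shortest such path, then by index.

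The *backward sweep* is the same, except that it goes through $\mathcal G_k$ by decreasing index.

Sweeps with $k>d$ equal the forward sweep of $\mathcal G_d$, so there are at most $2d$ distinct sweeps. Sums over sweeps will count each distinct sweep once.

For each supplier $o$ in the market, fix a shortest path from $p$ to $o$. Let $Q_o$ be the set of suppliers on it, including $o$. Thus $|Q_o|\le d$.

**Lemma 1.** *Let $i$ and $o$ be in the market.*

*(a) In each sweep, the sequence of suppliers before $i$ does not depend on $i$'s report.*

*(b) If $i\notin Q_o$, then $o$ precedes $i$ in some sweep.*

*Proof.* (a) Bids play no role in the sweeps. From any source, the edges leaving $i$ affect neither the distance to $i$, nor the vertices at most that far away and their distances. This settles the case where $i$ lies before $\mathcal G_k$.

Otherwise, the same fact shows that $\mathcal G_1,\dots,\mathcal G_k$ do not depend on $i$'s invitations. The blocks before the first one that reaches $i$ do not use her edges. Within that block, her predecessors are no farther from its first member than she is, so they do not depend on her edges either.

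(b) Let $i\in\mathcal G_k$. If $o$ lies in an earlier sub-market, both sweeps of $\mathcal G_k$ work. Otherwise $Q_o$ meets $\mathcal G_k$ in some $i'\ne i$, and $o$ is listed by the end of the block of $i'$. In one of the two sweeps, that block precedes $i$. ∎

Along a sweep we run the following greedy procedure.

**Algorithm 1: Scan$(\sigma,E,\theta)$**

*Input:* an order $\sigma$, tasks $E\subseteq T$, and a rate $\theta>0$.

1. Set $L\leftarrow E$.
2. For each supplier $j$ in the order $\sigma$:
   - define her *share* $P_j=a_j\cap L$;
   - if $c_j\le\theta|P_j|$, then *mark* $j$ and set $L\leftarrow L\setminus P_j$.

A task of $a_j$ is *left by* $j$ if it is still in $L$ after her turn.

**Lemma 2.** *In a scan, the marked suppliers have disjoint shares and total cost at most $\theta|E|$. Each supplier $j$ leaves fewer than $c_j/\theta$ tasks. For a fixed sweep, $E$ and $\theta$, the share $P_j$ does not depend on $j$'s report.*

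*Proof.* A marked share is removed from $L$ and costs at most $\theta$ per task. A marked supplier leaves nothing. An unmarked one leaves $|P_j|<c_j/\theta$ tasks. The last claim follows from Lemma 1(a). ∎

### 4.2 Mechanism Characterization

The mechanism RAN-SW has rational parameters $\gamma,K\ge1$, fixed before the reports. Put
$$w_e=\bar v_e/K,\qquad \Lambda=\lceil\log_2m\rceil+1 .$$
A *scale* is an integer power of two.

**Definition 7.** The *price* $\mu_e$ of task $e$ is the minimum of $w_e$ and the bids of the market's suppliers who offer $e$. The *holder* of $e$ is the supplier of smallest index who offers $e$ and bids $\mu_e$. If there is none, the requester holds $e$. The *rival price* $\rho^i_e$ is the same minimum with $i$'s bid omitted and her invitees retained.

Thus $\mu_e\le\rho^i_e\le w_e$.

**Algorithm 2: Networked Reverse Auction with Sweeps (RAN-SW)**

1. For every sweep $\sigma$ and scale $\lambda$, run Scan$(\sigma,\{e:w_e\ge\lambda\},\lambda/\gamma)$. Call the shares $P_i(\sigma,\lambda)$.
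2. Hire $i$ if she passes at least one of the following tests.
   - *Spot test for $e\in a_i$.* She holds $e$, and $e\in P_i(\sigma,\lambda)$ for every sweep $\sigma$ and every scale $\lambda\le c_i$.
   - *Bulk test for $(\sigma,\lambda)$.* Her bid is at most
$$\beta_i(\sigma,\lambda)=\min\Big\{\frac{\lambda}{\gamma}|P_i(\sigma,\lambda)|,\ \ w\big(\{e\in P_i(\sigma,\lambda):\rho^i_e\ge\lambda\}\big)\Big\}.$$
3. Pay $x_i=c_i^*(\emptyset)-(1-\pi_i)\,c_i^*(r_i)$. Here $c_i^*(r)$ is her critical winning cost when she invites $r$, and $r_i$ is her reported invitation set.

The spot test dismisses a holder when a marked predecessor has taken her task at a scale no larger than her bid. The second term of the bulk test switches a scale off once rivals offer all the tasks in the share more cheaply.

The critical cost is explicit. Let $\ell_i(e)$ be the smallest scale $\lambda$ such that $e\notin P_i(\sigma,\lambda)$ for some $\sigma$. Put $\xi_i(e)=\min\{\rho^i_e,\ell_i(e)\}$. Bids below $\xi_i(e)$ pass the spot test for $e$, and bids above it fail. Therefore
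$$c_i^*=\max\Big\{\max_{e\in a_i}\xi_i(e),\ \max_{\sigma,\lambda}\beta_i(\sigma,\lambda)\Big\}.\tag{1}$$
By Lemma 2, none of these thresholds depends on $i$'s bid.

Only polynomially many scales matter. Above $\max_e w_e$, all shares are empty. When $m\lambda$ is below every bid and every $w_e$, nobody is marked, $P_i=a_i$, and $\beta_i$ is nondecreasing in $\lambda$. So the extrema above exist, and RAN-SW runs in polynomial time on rational inputs.

**Example 1.** Take four tasks with reserve cost $3$, and set $D=2$, $\gamma=2$, $K=1$. The requester invites suppliers $1,2,3,4$, who each offer a different single task at cost $1$. Supplier $2$ invites supplier $5$, who offers all four tasks at cost $1.5$.

The sweeps of $\mathcal G_1$ are $(1,2,5,3,4)$ and $(4,3,2,5,1)$. At scale $1$ only supplier $5$ is marked. She precedes each of $1,3,4$ in some sweep, so they fail their spot tests. Their bulk thresholds are at most $1/2$. RAN-SW hires $2$ and $5$, and pays them $3$ and $2$ respectively. The social cost is $2.5$, compared with $4$ under RAN-HT.

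**Theorem 3.** *For all parameter values, RAN-SW is monotone, IR and IC on every network.*

*Proof.* A supplier's report does not affect whether she is in the market. Fix a supplier $i$ who is in it. Her shares do not depend on her report, so lowering her bid preserves every test that she passes.

Shrinking her invitation set can only remove rivals. It cannot lower her rival prices or take away a task that she holds. Hence it also preserves every passed test. The allocation is thus monotone, and $c_i^*(r')\ge c_i^*(r)$ whenever $r'\subseteq r$.

Suppose that her true cost is $c_i$ and she invites $r'\subseteq r_i$. Whatever she bids, her utility is
$$c_i^*(\emptyset)-\pi_ic_i-(1-\pi_i)c_i^*(r')\ \le\ c_i^*(\emptyset)-\min\{c_i,c_i^*(r_i)\}.$$
The truthful report attains the right side, which is nonnegative. ∎

The next two proofs need a description of the tasks that the requester performs. Call such a task $e$ *stranded* if it lies in the share of a marked supplier at some scale $\lambda\le\mu_e$. That supplier is then not hired.

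**Lemma 3.** *(a) If $j$ is marked at scale $\lambda$ with share $P_j$ but is not hired, then $w(\{e\in P_j:\mu_e\ge\lambda\})<c_j$.*

*(b) If the requester performs $e$ and $e$ is not stranded, then $e$ stays in $L$ throughout every scan of scale $\lambda\le\mu_e$, and the requester holds $e$.*

*Proof.* (a) The bid of $j$ is at most the first term of $\beta_j$, so it exceeds the second. Now use $\rho^j_e\ge\mu_e$.

(b) Since $w_e\ge\mu_e\ge\lambda$, the task starts in $L$, and no marked supplier removes it. A supplier holding $e$ would therefore pass the spot test and cover $e$. ∎

**Theorem 4.** *If $D$ is finite, $\gamma\ge8D+1$ and $K\ge2D(\Lambda+2)+1$, then RAN-SW is WBB on every network.*

*Proof.* Let $C$ be the set of tasks covered by hired suppliers, and let $A$ be the set of tasks held by suppliers. The total payment is
$$\sum_{i\text{ hired}}c_i^*(r_i)+\sum_i\big(c_i^*(\emptyset)-c_i^*(r_i)\big).\tag{2}$$

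*The first sum.* Each hired $i$ passes a test whose threshold equals $c_i^*(r_i)$. Indeed, if her bid is smaller, she passes the maximizing test in (1). If it is equal, any test that she passes will do. Select one such test for each hired supplier.

A spot threshold for $e$ is at most $w_e$, and $e$ has one holder. So the selected spot tests contribute at most $w(C)$.

A supplier who passes a bulk test is marked in that scan, her share lies in $C$, and
$$\beta_i\le\min\{\lambda m,w(P_i)\}\le\sum_{e\in P_i}\min\{\lambda m,w_e\}.$$
A task $e$ lies in at most one marked share per scan, and only at scales $\lambda\le w_e$. There are at most $\Lambda-1$ scales in $(w_e/m,w_e]$, and the smaller scales contribute at most $2w_e$ in total. Hence
$$\sum_{\lambda\le w_e}\min\{\lambda m,w_e\}\le(\Lambda+1)w_e .$$
The selected bulk tests therefore contribute at most $2D(\Lambda+1)w(C)$.

*The second sum.* Let $\Delta_i$ be the set of tasks of $a_i$ whose rival price rises when $i$ withdraws all her invitations. Each threshold in (1) then rises by at most $w(\Delta_i)$, and so does $c_i^*$.

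If $e\in\Delta_i$, then $\rho^i_e<w_e$, so some supplier $h$ holds $e$. Moreover $i\in Q_h$. Otherwise $h\ne i$ would remain in the market, and $\rho^i_e$ would remain $\mu_e$. Each task of $A$ thus lies in at most $D$ of the sets $\Delta_i$, and the second sum is at most $Dw(A)$.

*Comparing $A$ with $C$.* By Lemma 3(b), every task of $A\setminus C$ is stranded. Consider a supplier $j$ who is marked at scale $\lambda$ but not hired. Split her share into the tasks $P'$ with $\mu_e\ge\lambda$ and the remaining tasks $P''$. All tasks in the scan have $w_e\ge\lambda$, so Lemma 3(a) gives
$$w(P')<c_j\le\frac\lambda\gamma\big(|P'|+|P''|\big)\le\frac{w(P')+\lambda|P''|}{\gamma}.$$
Hence $w(P')\le\lambda|P''|/(\gamma-1)$.

Each $e\in P''$ satisfies $\mu_e<\lambda\le w_e$, so it belongs to $A$. Every stranded task lies in some set $P'$. Summing over all scans and all such $j$,
$$w(A\setminus C)\le\frac{2D}{\gamma-1}\sum_{e\in A}\sum_{\lambda\le w_e}\lambda\le\frac{4D}{\gamma-1}w(A)\le\frac{w(A)}2 .$$
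It follows that $w(A)\le2w(C)$.

Altogether, (2) is at most $\big(1+2D(\Lambda+1)+2D\big)w(C)\le Kw(C)=\bar v(C)$. ∎

**Theorem 5.** *The social cost of RAN-SW is at most $Kd\,(3+8m/\gamma+4\gamma\Lambda)\cdot\mathrm{OPT}$.*

*Proof.* Let $S^*$ be optimal. Every price satisfies $\mu_e\le\mathrm{OPT}$. If $i\notin S^*$, then also $\rho^i_e\le\mathrm{OPT}$.

Let $Z$ be the cost of the marked suppliers, summed over all scans of scale at most $\mathrm{OPT}$. By Lemma 2,
$$Z\le2d\sum_{\lambda\le\mathrm{OPT}}\frac{\lambda m}\gamma\le\frac{4dm}\gamma\,\mathrm{OPT}.$$

*Bulk winners.* A supplier $i$ who passes a bulk test at scale $\lambda$ is marked in that scan. Her bid is positive, so $\rho_e^i\ge\lambda$ for some $e$. Hence $i\in S^*$ or $\lambda\le\mathrm{OPT}$. These suppliers cost at most $\mathrm{OPT}+Z$.

*Stranded tasks.* They arise at scales $\lambda\le\mu_e\le\mathrm{OPT}$. By Lemma 3(a), their total reserve cost is at most $KZ$.

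*The remaining cost.* For each supplier who passes a spot test, pick one task for which she passes it. Her cost is the price of that task. Let $X$ consist of the picked tasks and the unstranded tasks that the requester performs. By Lemma 3(b), each of the latter costs $\bar v_e=K\mu_e$. No task is used twice, so the remaining cost is at most $K\mu(X)$.

Tasks of $X\setminus a(S^*)$ have $\mu_e\le\bar v_e$. Now fix $o\in S^*$. Every task of $X\cap a_o$ has price at most $c_o$. Those of price at most $c_o/m$ contribute at most $c_o$. Those picked for members of $Q_o$ contribute at most $dc_o$.

Take any other $e\in X\cap a_o$, and the scale $\lambda$ with $\lambda\le\mu_e<2\lambda$. This is one of at most $\Lambda$ scales in $(c_o/(2m),c_o]$. We claim that $o$ leaves $e$ in some scan of scale $\lambda$. If the requester performs $e$, this follows from Lemma 3(b). If $e$ was picked for $i\notin Q_o$, then $o$ precedes $i$ in some sweep by Lemma 1(b). The spot test says that $e$ is still in $L$ at $i$'s turn, which proves the claim.

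In each such scan, $o$ leaves fewer than $\gamma c_o/\lambda$ tasks. Those of price below $2\lambda$ contribute at most $2\gamma c_o$. There are at most $2d\Lambda$ such scans. Summing over $o\in S^*$ gives
$$\mu(X)\le(1+d+4d\gamma\Lambda)\,\mathrm{OPT}.$$

The three parts total at most $K(2+d+8dm/\gamma+4d\gamma\Lambda)\,\mathrm{OPT}$. ∎

**Corollary 1.** *There are deterministic polynomial-time mechanisms that are monotone, IR and IC, with the following guarantees.*

*(a) One has ratio at most $19d\sqrt{m\Lambda}$ on networks of depth $d$, and needs no advance knowledge of $d$.*

*(b) For each finite $D$, one is WBB on all networks and has ratio $O(D^2\sqrt m\log^{3/2}m+D^3\log^2m)$ on networks of depth at most $D$.*

*Proof.* For (a), take $D=\infty$, $K=1$ and $\gamma=\lceil\sqrt{m/\Lambda}\rceil$, and use $\Lambda\le m$. For (b), take $K=2D(\Lambda+2)+1$ and $\gamma=\max\{\lceil\sqrt{m/\Lambda}\rceil,8D+1\}$. ∎

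## 5 Removing the Logarithm

The logarithm in Theorem 5 appears because one supplier may leave tasks of the same total price at every scale. We avoid it by making each scale's allowance proportional to the number of tasks priced at that scale.

Given numbers $\nu_e>0$, form the classes $E_\lambda=\{e:\lambda\le\nu_e<2\lambda\}$. The *balanced scans* along an order $\sigma$ are
$$\mathrm{Scan}\big(\sigma,\ E_\lambda,\ \lambda\sqrt m/|E_\lambda|\big),$$
one for each nonempty class.

**Lemma 4.** *In the balanced scans along one order:*

*(a) for every $z>0$, the suppliers marked in classes $\lambda\le z$ cost at most $2\sqrt m\,z$;*

*(b) the tasks left by any supplier $o$, over all classes, have total $\nu$-value at most $2\sqrt m\,c_o$.*

*Proof.* By Lemma 2, the suppliers marked in class $\lambda$ cost at most $\lambda\sqrt m$. Summing this geometric series gives (a). Again by Lemma 2, the total in (b) is at most
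$$\sum_\lambda2\lambda\cdot\frac{c_o|E_\lambda|}{\lambda\sqrt m}=2\sqrt m\,c_o .\qquad∎$$

### 5.1 Universal Set Cover

In universal set cover, we are given sets with nonnegative costs that cover $m$ elements. Each element must be assigned in advance to a set containing it. The assignment has *stretch* $\alpha$ if, for every subset $X$, the distinct sets assigned to its elements cost at most $\alpha\cdot\mathrm{opt}(X)$. Here $\mathrm{opt}(X)$ is the minimum cost of covering $X$. In procurement terms, the requester assigns her tasks to known suppliers before learning which of them invitees will take over.

**Theorem 6.** *Every weighted universal set cover instance with $m$ elements has an assignment of stretch at most $4\sqrt m$, computable in polynomial time.*

*Proof.* Assign the elements of zero-cost sets to such sets and remove them. Let $\nu_e$ be the cost of a cheapest set containing $e$, and run the balanced scans along any order of the sets. If $e$ lies in a marked share, assign it to that set. Otherwise assign it to a cheapest set containing it.

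Every $e\in X$ has $\nu_e\le\mathrm{opt}(X)$. By Lemma 4(a), the assignments of the first kind cost at most $2\sqrt m\,\mathrm{opt}(X)$. Each other element is left by every set that contains it. Applying Lemma 4(b) to the sets of an optimal cover of $X$ bounds the remaining cost by $2\sqrt m\,\mathrm{opt}(X)$. ∎

This matches the $\Omega(\sqrt m)$ lower bound of [8].

Theorem 6 also answers the question of Ezra et al. A *disjoint* function is given by a partition, and charges a fixed cost for each part that its argument meets. By [9, Lemma 2.2], stretch $\alpha$ for all instances implies that every monotone subadditive function is approximated within a factor $\alpha$ by a disjoint one. By [9, Lemma 1.1], this gives a $2\alpha$-competitive algorithm for non-clairvoyant subadditive joint replenishment. With $m$ request types we obtain competitive ratio $8\sqrt m$. This matches, up to a constant, the $\Omega(\sqrt m)$ lower bound cited there. As in [9], the reduction takes exponential time in general.

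### 5.2 Networks of Depth Two

**Theorem 7.** *Some deterministic diffusion-monotone allocation has ratio at most $16\sqrt m+3$ on networks of depth at most two.*

*Proof.* Use horizon $D=2$, and define prices and holders with $K=1$. Let $\nu_e$ be the price of $e$ when only the requester and $\mathcal G_1$ are counted, so that $\mu_e\le\nu_e$. Run the balanced scans along the four sweeps. Choose an optimal set $S^*$ by a fixed tie-breaking rule, and hire:

1. every supplier marked in a class $\lambda\le\mathrm{OPT}$;
2. every supplier who holds a task that lies in her share in all four scans of its class;
3. every member of $S^*\cap\mathcal G_2$.

The invitations of $\mathcal G_2$ have no effect. For $i\in\mathcal G_1$, the classes, the rates and her shares do not depend on her invitations. Withdrawing invitations cannot lower $\mathrm{OPT}$ or take away a task that she holds. So the allocation is diffusion-monotone.

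Group 1 costs at most $8\sqrt m\,\mathrm{OPT}$ by Lemma 4(a), and group 3 costs at most $\mathrm{OPT}$. Charge each member of group 2 to one task that qualifies her. Charge each task performed by the requester with its reserve cost. No task is charged twice, and a task outside $a(S^*)$ is charged at most $\bar v_e$.

Fix $o\in S^*$. The charges that members of $Q_o$ place on $a_o$ total at most $2c_o$. We show that every other charged task $e\in a_o$ is left by $o$ in some sweep, and is charged $\mu_e\le\nu_e$.

If the charge comes from a supplier, this follows from Lemma 1(b). Suppose instead that the requester performs $e$. Then $o$ is not hired, so $o\in\mathcal G_1$ and $\nu_e\le c_o\le\mathrm{OPT}$. By rule 1, no marked share contains $e$, so $o$ leaves it. By rule 2, no supplier holds $e$, so $\bar v_e=\mu_e$.

Lemma 4(b) bounds these charges by $8\sqrt m\,c_o$. All charges therefore total at most $(8\sqrt m+2)\,\mathrm{OPT}$. ∎

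Theorems 1 and 7 determine the cost of diffusion monotonicity at depth two up to a constant factor. We do not claim that the allocation in Theorem 7 is value-monotone or runs in polynomial time.

## 6 Networked Procurement without Monotonicity

VCG avoids the $\sqrt m$ loss, but it must solve an NP-hard problem. We now show that polynomial-time mechanisms can avoid this loss too.

Let $H=\sum_{k=1}^m1/k\le1+\ln m$. Treat each reserve cost as the cost of a singleton set, and consider the set cover linear program
$$\min\Big\{\sum_jc_jy_j:\ \sum_{j:\,e\in a_j}y_j\ge1\ \text{ for all }e\in T,\ \ y\ge0\Big\}.\tag{3}$$
We use two published facts.

- For all nonnegative costs, the greedy algorithm finds a cover costing at most $H$ times the value of (3) [14].
- Consequently, for any feasible $y$, one can compute in polynomial time an explicit distribution over covers in which each set $j$ appears with probability at most $Hy_j$ [13].

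Fix the reports of all suppliers other than $i$. Let $F(z,r)$ be the value of (3) when $i$ bids $z$ and invites $r$. Let $F^0$ be its value when both $i$ and her invitations are removed. Define
$$U_i(c,r)=\min_{z\ge c}\Big\{z-c+H\big(F^0-F(z,r)\big)\Big\}.\tag{4}$$
Substituting the dual of (3) for $F$ turns (4) into one linear program, with $z$ as an extra variable. So $U_i$ is computable in polynomial time.

**Algorithm 3: RAN-LP**

1. Find an optimal solution $y$ of (3) for the reported types, and draw a cover from the distribution above.
2. Hire its suppliers. Hire each remaining supplier with the conditional probability that makes $\pi_i=\min\{1,Hy_i\}$.
3. If $i$ bid $b$ and invited $r$, pay her $U_i(b,r)$, plus $b$ if she is hired.

**Theorem 8.** *On every network, RAN-LP runs in polynomial time, is IR for every random outcome, is IC in expectation, and has ratio at most $H$.*

*Proof.* The distribution is explicit, so the probabilities in step 2 are computable in polynomial time. The expected social cost is at most $H$ times the value of (3), hence at most $H\cdot\mathrm{OPT}$. A truthful supplier always has utility $U_i(c_i,r_i)$, which is nonnegative because $F\le F^0$.

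Fix a report $(b,r)$. Put $g(z)=HF(z,r)$ and $s=Hy_i$. The solution $y$ remains feasible when the bid changes, so $g(z)\le g(b)+s(z-b)$ for all $z>0$. We claim that
$$U_i(c,r)\ge U_i(b,r)+\min\{1,s\}(b-c)\qquad\text{for all }c>0.\tag{5}$$

Suppose $s\le1$. For every $z\ge c$,
$$z-c-g(z)\ge-g(b)+s(b-c)+(1-s)(z-c)\ge-g(b)+s(b-c).$$
Taking $z=b$ in (4) also gives $U_i(b,r)\le HF^0-g(b)$. Together these prove (5).

Suppose $s>1$. For $z<b$,
$$z-g(z)\ge b-g(b)+(s-1)(b-z)\ge b-g(b).$$
Hence the minimum of $z-g(z)$ over $z\ge b$ is its minimum over all $z>0$. This gives $U_i(c,r)+c\ge U_i(b,r)+b$, which is (5).

With $c=c_i$, the right side of (5) is the expected utility of the report $(b,r)$. It is therefore at most $U_i(c_i,r)$. Further invitations only add variables to (3), so they cannot raise $F(z,\cdot)$ for any $z$. Thus $U_i(c_i,r)\le U_i(c_i,r_i)$, which is the truthful utility. ∎

Set cover is NP-hard to approximate within $(1-\varepsilon)\ln m$ for every fixed $\varepsilon>0$ [15]. The ratio of RAN-LP is therefore asymptotically optimal among polynomial-time mechanisms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We make no budget claim for RAN-LP.

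## 7 Conclusion and Discussion

Diffusion monotonicity makes payments easy to design, but it is expensive when suppliers complement one another. At every fixed depth of at least two, the best monotone ratio is $m^{1/2+o(1)}$. This ratio is attainable together with IR, IC, WBB and polynomial running time. Attaining it requires using the invitation edges, since monotone allocations that ignore them lose a linear factor.

Two questions remain open. First, our bounds for monotone IC mechanisms differ by a factor $O(d\sqrt{\log m})$. In particular, our upper bound gives no improvement on the simple ratio $m$ once $d$ reaches order $\sqrt{m/\log m}$. We do not know whether any dependence on depth is needed when budget balance is not required. Second, RAN-LP is randomized, and we do not know whether a deterministic polynomial-time IC mechanism can achieve ratio $o(\sqrt m)$. By Theorem 1, such a mechanism cannot be diffusion-monotone.

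## References

[1] Y. Guo, D. Hao and B. Li. Combinatorial procurement auction in social networks. arXiv:2208.14591, 2022.

[2] B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. AAAI, 2017.

[3] B. Li, D. Hao and D. Zhao. Incentive-compatible diffusion auctions. IJCAI, 2020.

[4] Y. Guo, D. Hao, B. Li, M. Xiao and B. Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.

[5] S. Takanashi, T. Kawasaki, T. Todo and M. Yokoo. Efficiency in truthful auctions via a social network. arXiv:1904.12422, 2019.

[6] X. Zhang, Z. Li, Y. Cao, Y. Huang and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

[7] X. Liu, W. Wu, M. Li and W. Wang. Budget feasible mechanisms over graphs. AAAI, 2021.

[8] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. STOC, 2005.

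[9] T. Ezra, S. Leonardi, M. Pawłowski, M. Russo and S. W. Umboh. Universal optimization for non-clairvoyant subadditive joint replenishment. arXiv:2407.15809, 2024.

[10] Y. Emek and A. Rosén. Semi-streaming set cover. ICALP, 2014.

[11] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58(6), 2011.

[12] H. Minooei and C. Swamy. Truthful mechanism design for multidimensional covering problems. arXiv:1211.3201, 2012.

[13] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20(3), 2002.

[14] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4(3), 1979.

[15] I. Dinur and D. Steurer. Analytical approach to parallel repetition. STOC, 2014.
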